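# Global feedback and receding horizon stabilization of semilinear systems with input-dependent hydraulic delays and bounded flow rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study plants whose inputs and states travel through any number of pipes, at flow rates that depend on the input. For flow rates bounded above and away from zero, we construct a causal pulse modulator, independent of the plant, that makes all the pipes behave approximately as constant delays. For globally Lipschitz semilinear plants with unconstrained inputs, every globally Lipschitz controller that globally exponentially stabilizes the fixed-delay model does the same for the true plant once the modulator is inserted. A receding horizon scheme with a long enough horizon is then globally stabilizing too, without terminal conditions or exact optimization. For linear plants, one rank condition is necessary and sufficient. The upper bound on the flow rates cannot be dropped in general. It is not needed for pure input delays, where we obtain global stabilization and, after a transient, exact delay compensation for every forward complete plant that has a locally Lipschitz globally stabilizing feedback.

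*Keywords:* Input-dependent delays, recycle, global stabilization, model predictive control, pulse modulation.

## 1. INTRODUCTION

When material is carried through a pipe, its travel time is set by the flow rate, and the flow rate often depends on the control. Clerget et al. (2018) gave a descent algorithm for optimal control under such a hydraulic delay, later developed in Clerget and Petit (2019, 2021). They observed that practitioners usually design on a model with fixed delays. They also left two directions open: the stability of the receding horizon version of their problem, and the hydraulic state delays created by recycle loops. Both lead to a more basic question. Which of these plants can be stabilized from arbitrary initial conditions?

For a constant input delay, prediction gives a global answer (Krstic (2010)). For a hydraulic delay, the prediction horizon depends on inputs that have not yet been chosen. Bresch-Pietri et al. (2014) predict over the current delay and obtain, for linear plants, a local result in which the size of the initial data limits the gain. Bekiaris-Liberis et al. (2024) achieve exact compensation for a second order microfluidic model by using its particular structure. Predictors are also known when the delay depends on the delayed input (Diagne et al. (2017)), and global ones when the transport speed depends on the plant state (Li et al. (2026)). In those settings, the horizon is determined by present data. To our knowledge, no general global result is available when the flow rate depends on the current input, even for linear plants with one pipe.

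In this paper, we show that fixed-delay designs can be made globally valid. The nominal control is concentrated in short pulses, so that the delays barely move. This alone fails, because a pulse that enters at one flow rate and leaves at another has its integral multiplied by their ratio. We therefore apply a second pulse, called an *escort*, whenever the first one leaves a pipe. The escort nearly reproduces the flow rates at injection. By compactness, it can be taken from a fixed finite list of inputs, however large the first pulse is. Its own effect on the plant is then negligible.

Replacing a signal by pulses with the same average is classical (Zames and Shneydor (1976), Teel et al. (2004)). So is robustness to small, fast delay variations (Karafyllis and Krstic (2013)). The new ingredients are the escorts and the resulting estimates, which are uniform in the amplitude.

We will begin by constructing the modulator and proving closed-loop stability. We will then treat receding horizon control and characterize the linear plants that can be exponentially stabilized. Next, we will show that pure input delays can be compensated exactly, without pulses. Finally, we will discuss three examples.

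## 2. NOTATIONS AND PROBLEM STATEMENT

Consider $q\ge1$ pipes of unit volume, with flow laws $\phi_1,\dots,\phi_q:\mathbb R^p\to\mathbb R$. The first assumption below holds throughout. The second is used only where stated.

*Assumption 1.* The $\phi_i$ are locally Lipschitz and $\phi_i\ge\phi_{\min}>0$.

*Assumption 2.* The $\phi_i$ are bounded by some $\phi_{\max}$. We then write $\kappa=\phi_{\max}/\phi_{\min}$.

Let $h=1/\phi_{\min}$. For a signal $w$, $\|w\|_I$ is the supremum of $|w|$ on $I$. Its history is $w_t(\theta)=w(t+\theta)$, $\theta\in[-h,0]$, with supremum norm $\|w_t\|$.

Given a continuous input $u$, let $s_i(t)=\int_0^t\phi_i(u(\tau))\,d\tau$. The entry time $r_i(t)$ is defined by

$$\int_{r_i(t)}^t\phi_i(u(\tau))\,d\tau=1 .$$

The exit time $\sigma_i=r_i^{-1}$ satisfies $s_i(\sigma_i(t))=s_i(t)+1$, so that

$$t<\sigma_i(t)\le t+h,\qquad \sigma_i'(t)=\frac{\phi_i(u(t))}{\phi_i(u(\sigma_i(t)))}. \tag{1}$$

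The nominal delays are $D_i=1/\phi_i(0)$. Undelayed terms have index $0$, with $r_0(t)=\sigma_0(t)=t$ and $D_0=0$. The plant is

$$\dot x(t)=f\big(X(t),u(r_0(t)),\dots,u(r_q(t))\big)+d(t),\qquad \dot u(t)=v(t), \tag{2}$$

where $X(t)=(x(r_0(t)),\dots,x(r_q(t)))$ and $x(t)\in\mathbb R^n$. The map $f$ is locally Lipschitz and vanishes at the origin, and $d\in L^\infty$ is a disturbance. With $z=(x,u)$, the state is $z_t$. The initial state $z_0$ is any continuous function on $[-h,0]$.

The plant is *affine* if

$$f=F(X(t))+\sum_{i=0}^qG_i(X(t))\,u(r_i(t)).$$

It is *semilinear* if, in addition, $F$ is globally Lipschitz and the $G_i$ are constant. Its *fixed-delay model* is obtained by replacing each $r_i(t)$ with $t-D_i$ and setting $d=0$. The input of this model is denoted by $\bar u$.

**Problem statement:** Find a causal feedback that stabilizes the origin of (2) from all initial states, and determine when receding horizon control provides one.

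## 3. CONTROLLER DESIGN

### 3.1 The modulator

Let Assumption 2 hold. Set $H=2h+3$ and $\mathcal D=\{D_0,\dots,D_q\}$. Different pipes may have the same nominal delay. Given $\varepsilon\in(0,1)$, choose the following objects in order.

1. Let $\mu=\varepsilon/(8\kappa H)$ and $\chi(\theta)=\max\{0,\min(1,\theta/\mu,(1-\theta)/\mu)\}$. This trapezoid has support $[0,1]$ and integral $1-\mu$.

2. Take $0<\Delta\le\varepsilon/(16\kappa)$ such that distinct elements of $\mathcal D$ are distinct modulo $\Delta$. This excludes only countably many values. Take $a>0$ so small that the *slots*
$$S_{k,D}=[k\Delta+D,\ k\Delta+D+3a],\qquad k\in\mathbb Z,\ D\in\mathcal D,$$
are pairwise disjoint. In particular, $3a<\Delta$. Let $Q$ bound the number of slots met by an interval of length $h$.

3. Take a map $c:\mathbb R^p\to\mathbb R^p$ with finite range such that
$$\left|\frac{\phi_i(U)}{\phi_i(c(U))}-1\right|\le\mu\quad\text{for all }U\text{ and }i\ge1. \tag{3}$$
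To obtain it, partition the bounded range of $(\phi_1,\dots,\phi_q)$ into finitely many sets of diameter at most $\mu\phi_{\min}$, and select one preimage for each set. Let $R\ge1$ bound $|c|$.

4. Let $\nu=\min(\mu,a/(4h))$. Take $m_*>0$ such that $|\phi_i(U)/\phi_i(0)-1|\le\nu$ for all $i\ge1$ and $|U|\le2m_*/a$.

5. Take $0<\eta<a/4$ such that $3q\kappa^2Q\eta\le a/4$ and $3q\kappa R\eta\le\mu m_*$.

*Definition 3.* Let $\bar u$ be measurable, locally bounded and zero for $t<0$. Set

$$m_k=\int_{(k-1)\Delta}^{k\Delta}\bar u(\tau)\,d\tau .$$

Call $k$ *strong* if $|m_k|>m_*$, and *weak* otherwise. Let $\eta_k=\eta$ for strong $k$ and $\eta_k=a$ for weak $k$. Let

$$I_k=[k\Delta+a,\ k\Delta+a+\eta_k],\qquad U_k=\frac{m_k}{(1-\mu)\eta_k}.$$

The modulated input $u=\mathcal M_\varepsilon\bar u$ is given on $I_k$ by the pulse

$$u(t)=U_k\,\chi\big((t-k\Delta-a)/\eta_k\big).$$

For strong $k$ and $D\ne0$, it is given on $S_{k,D}$ by the escort

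$$u(t)=c(U_k)\max\left\{0,\ 1-\frac{\min_{i:D_i=D}\operatorname{dist}\big(s_i(t)-1,\ s_i(I_k)\big)}{\phi_{\min}\eta}\right\}. \tag{4}$$

Elsewhere, $u=0$.

The sets $s_i(I_k)$ are known when the escort slot begins. There, (4) and $\dot s_i=\phi_i(u)$ form an ordinary differential equation with a bounded Lipschitz right-hand side. Hence $u$ is well defined. It is also causal: up to time $(k+1)\Delta$, it depends only on the values of $\bar u$ before $k\Delta$.

*Theorem 4.* Under Assumptions 1 and 2, $u=\mathcal M_\varepsilon\bar u$ is locally Lipschitz. Let $N(t)=\|\bar u\|_{[t-H,t]}$. For $0\le i\le q$ and $t-1\le t'\le t$,

$$|r_i(t)-(t-D_i)|\le\varepsilon, \tag{5}$$

$$\left|\int_{t'}^t\big(u(r_i(\tau))-\bar u(\tau-D_i)\big)\,d\tau\right|\le\varepsilon N(t), \tag{6}$$

$$\int_{t-1}^t|u(r_i(\tau))|\,d\tau\le2\kappa H\,N(t). \tag{7}$$

Moreover, for a constant $C_\varepsilon$ independent of $\bar u$, almost everywhere,

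$$|u(t)|+|\dot u(t)|\le C_\varepsilon N(t). \tag{8}$$

**Proof.** *Step 1: the delays.* Fix a strong $k$ and a pipe $i$. The $i$-th distance in (4) is less than $\phi_{\min}\eta$ only while $s_i$ lies in an interval of length at most $(\phi_{\max}+2\phi_{\min})\eta$. This lasts at most $3\kappa\eta$. The escorts of pulse $k$ are therefore nonzero for a total time of at most $3q\kappa\eta$. The pulse itself lasts $\eta$.

Outside strong pulses and escorts, $|1-\phi_i(u)/\phi_i(0)|\le\nu$. This quantity never exceeds $\kappa$. Thus

$$|\sigma_i(t)-t-D_i|=\left|\int_t^{\sigma_i(t)}\Big(1-\frac{\phi_i(u)}{\phi_i(0)}\Big)d\tau\right|\le\nu h+3q\kappa^2Q\eta\le\frac a2 .$$

This proves (5), and also gives

$$\sigma_i(I_k)\subset k\Delta+D_i+[a/2,\,5a/2]\subset S_{k,D_i}. \tag{9}$$

*Step 2: the escorts are on time.* The distance in (4) equals $\operatorname{dist}(s_i(t),s_i(\sigma_i(I_k)))$. It vanishes on $\sigma_i(I_k)$ and is at least $\phi_{\min}\operatorname{dist}(t,\sigma_i(I_k))$. By (9), each escort vanishes at both ends of its slot, so $u$ is continuous. Also, for $i\ge1$, the value of $u$ on $\sigma_i(I_k)$ is $c(U_k)$ if $k$ is strong, and $0$ if $k$ is weak.

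The amplitude and slope of pulse $k$ are bounded by fixed multiples of $|m_k|$. An escort has amplitude at most $R$ and slope at most $R\kappa/\eta$, and occurs only if $|m_k|>m_*$. Since $|m_k|\le\Delta N(t)$ on every slot of index $k$, (8) follows.

*Step 3: the delivered integrals.* Write $u=\sum_k(P_k+E_k)$, where $P_k$ is pulse $k$ and $E_k$ is the sum of its escorts. We use the identity $\int\psi\circ r_i=\int\psi\,\sigma_i'$ and the bounds $1/\kappa\le\sigma_i'\le\kappa$.

By (1), (3) and Step 2, $|\sigma_i'-1|\le\mu$ on the plateau of a strong pulse. Since $\nu\le\mu$, the same holds on the whole of a weak pulse. The two ramps contribute $\mu\eta_k|U_k|\le2\mu|m_k|$ to $\int|P_k|=|m_k|$. For strong $k$, we also have $\int|E_k|\le3q\kappa R\eta\le\mu|m_k|$. Hence, for all $k$ and $0\le i\le q$,

$$\left|\int P_k\circ r_i-m_k\right|\le3\kappa\mu|m_k|,\quad \int|P_k\circ r_i|\le\kappa|m_k|,\quad \int|E_k\circ r_i|\le\kappa\mu|m_k|. \tag{10}$$

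*Step 4: summation.* By causality, we may assume that $\bar u=0$ after $t$. Let $\bar u_k$ equal $\bar u$ on $[(k-1)\Delta,k\Delta)$ and zero elsewhere. The functions $P_k\circ r_i$, $E_k\circ r_i$ and $\bar u_k(\cdot-D_i)$ vanish after $(k+1)\Delta+2h$. So only indices with $(k-1)\Delta\ge t-H$ contribute on $[t-1,t]$. For these indices,

$$\int|\bar u_k|\le\Delta N(t),\qquad \sum_k|m_k|\le HN(t).$$

With (10), this proves (7).

The function $P_k\circ r_i-\bar u_k(\cdot-D_i)$ is supported in $D_i+[(k-1)\Delta,(k+1)\Delta]$. At most four of these intervals contain $t'$ or $t$ in their interior, and each of them contributes at most $2\kappa\Delta N(t)$ to (6). Every other one contributes at most $3\kappa\mu|m_k|$. After adding the escorts, the total is at most $(8\kappa\Delta+4\kappa\mu H)N(t)\le\varepsilon N(t)$. ∎

### 3.2 The closed loop

Consider a dynamic controller

$$\dot\xi(t)=\Gamma(w_t),\qquad \bar u(t)=K(w_t),\qquad w=(x,\xi), \tag{11}$$

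where $\Gamma$ and $K$ vanish at $0$ and are Lipschitz on bounded sets of continuous histories. This form includes output feedback and observer-based designs.

*Definition 5.* Controller (11) *stabilizes the fixed-delay model at rate* $\lambda>0$ if there is a nondecreasing function $M$ with the following property. For every continuous $w_0$ and bounded measurable input history, both of norm at most $\rho$, the fixed-delay closed loop has a global solution and

$$\|w_t\|\le M(\rho)\,\rho\,e^{-\lambda t}.$$

It does so *uniformly* if $M$ is constant and $\Gamma,K$ are globally Lipschitz.

On the true plant, the controller is preceded by a *start-up* that clears the input from the pipes. Let $L=H+3h$. The input is brought linearly to zero on $[0,1]$ and held there until time $1+L$, with $\xi=0$ and $\bar u=0$. Then (11) is switched on and $u=\mathcal M_\varepsilon\bar u$ is applied, the modulator counting time from that instant.

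*Assumption 6.* For $d=0$ and every $\rho$, the solutions with $\|z_0\|\le\rho$ exist and are uniformly bounded during the start-up.

This assumption always holds for semilinear plants. The main result is the following.

*Theorem 7.* Let Assumptions 1 and 2 hold and let the plant be affine. Suppose that (11) stabilizes the fixed-delay model at rate $\lambda$, and let $0<\lambda'<\lambda$.

(i) Suppose that the plant is semilinear and the stabilization is uniform. Then, for every small enough $\varepsilon$, there is $C$ such that for all $z_0$ and $d$ the modulated closed loop has a unique global solution and, almost everywhere,

$$|w(t)|+|u(t)|+|v(t)|\le C\big(e^{-\lambda't}\|z_0\|+\|d\|_\infty\big). \tag{12}$$

(ii) Suppose only that Assumption 6 holds, and let $d=0$. Then, for every $\rho$ and every small enough $\varepsilon$ (depending on $\rho$), the same conclusion holds for $\|z_0\|\le\rho$.

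**Proof.** By causality, the loop can be solved uniquely on successive intervals of length $\Delta$, as long as $w$ stays bounded. Move the time origin to the end of the start-up. Gronwall's lemma, with Assumption 6 in case (ii), gives

$$\|w\|_{[-L,0]}\le C(\|z_0\|+\|d\|_\infty).$$

In case (ii), let $\rho_1>0$ bound this quantity for $\|z_0\|\le\rho$. Since $u=0$ on $[-L,0]$, the delays and delayed inputs on $[-2h,\infty)$ are those of Theorem 4.

Fix $t_0\ge0$ and let $\omega=\|w\|_{[t_0-L,t_0]}$. In case (ii), assume that $\omega\le\rho_1$. Let $\hat w$ solve the fixed-delay loop from the actual histories of $w$ and $\bar u$ at $t_0$. For some $M_1\ge1$ independent of $t_0$ and $\varepsilon$,

$$|\hat w(t)|\le M_1\omega e^{-\lambda(t-t_0)},\qquad t\ge t_0 .$$

Fix $T_1\ge L$ such that $M_1e^{-\lambda(T_1-L)}\le\frac12e^{-\lambda'T_1}$. For $t\in[t_0,t_0+T_1]$, put

$$e(t)=\|w-\hat w\|_{[t_0,t]},\qquad b(t)=\|w\|_{[t_0-L,t]}\le M_1\omega+e(t).$$

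In case (ii), we work on the maximal subinterval where $e\le\rho_1$, so that $w$ stays in a fixed ball. Until the last line of the proof, constants may depend on $T_1$ and $\rho_1$, but not on $\varepsilon$ or $t_0$. By the choice of $L$, we have $N(\tau)\le Cb(t)$ for $\tau\in[t_0-2h,t]$.

The functions $G_i(X(\cdot))$ have supremum and total variation at most $C$ on $[t_0-h,t]$. In case (i), they are constant. In case (ii), (2) and (7) bound the variation of $x$ on $[t_0-2h,t]$, and the $r_j$ are increasing. Integration by parts and (6) then give, for $t_0-h\le\tau'\le\tau\le t$,

$$\left|\int_{\tau'}^{\tau}G_i(X(\theta))\big(u(r_i(\theta))-\bar u(\theta-D_i)\big)\,d\theta\right|\le C\varepsilon b(t). \tag{13}$$

Inserting (13) in (2) yields

$$|x(\tau)-x(\tau')|\le C(\varepsilon+\tau-\tau')\big(b(t)+\|d\|_\infty\big).$$

By (5), for $\tau\in[t_0,t]$,

$$|x(r_j(\tau))-x(\tau-D_j)|\le C\varepsilon\big(b(t)+\|d\|_\infty\big). \tag{14}$$

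Estimates (13) and (14) show that $w$ satisfies the integral form of the fixed-delay loop on $[t_0,t]$, up to an error of at most $C(\varepsilon b(t)+\|d\|_\infty)$. Subtract the equation of $\hat w$ and apply Gronwall's lemma. Since $b$ is nondecreasing,

$$e(t)\le C_1\big(\varepsilon b(t)+\|d\|_\infty\big)\le C_1\big(\varepsilon M_1\omega+\varepsilon e(t)+\|d\|_\infty\big).$$

If $4C_1M_1\varepsilon\le e^{-\lambda'T_1}$, it follows that

$$e(t)\le\tfrac12e^{-\lambda'T_1}\omega+2C_1\|d\|_\infty .$$

In case (ii), this is less than $\rho_1$, so the maximal subinterval is all of $[t_0,t_0+T_1]$. In both cases,

$$\|w\|_{[t_0+T_1-L,\,t_0+T_1]}\le e^{-\lambda'T_1}\omega+2C_1\|d\|_\infty .$$

In case (ii), the condition $\omega\le\rho_1$ is thus preserved. Iterating over $t_0=0,T_1,2T_1,\dots$, and using the bound on $b$ in between, gives (12) for $w$. Estimate (8) gives it for $u$ and $v$. ∎

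When the input reaches the plant only through a single pipe, neither the escorts nor the upper bound on the flow rate are needed.

*Proposition 8.* Let $q=1$ and $G_0=0$. With a modified modulator, Theorem 7 holds without Assumption 2, provided that $|v(t)|$ is removed from (12).

**Proof.** Take $\mu=1/2$, and choose $\Delta\le\varepsilon/16$, $a$ and $Q$ as before. Let $\kappa_0=\phi_1(0)/\phi_{\min}$ and take $\eta>0$ with $Q(\kappa_0+1)\eta\le a/2$. Use no escorts. From $t_k=k\Delta+a$, apply the pulse

$$u(t)=\frac{2m_k}{\eta}\,\chi\left(\frac{s_1(t)-s_1(t_k)}{\phi_1(0)\eta}\right).$$

It has volume $\phi_1(0)\eta$ and lasts at most $\kappa_0\eta$. The integral of $|1-\phi_1(u)/\phi_1(0)|$ over it is therefore at most $(\kappa_0+1)\eta$. Step 1 gives (5) and (9), with $I_k$ now the time interval of this pulse.

Each pulse thus leaves the pipe while $u=0$. Its outlet profile is $(2m_k/\eta)\chi((t-\sigma_1(t_k))/\eta)$, whose integral is exactly $m_k$. Step 4 gives (6) and (7) for $i=1$, with $\kappa$ replaced by $1$. Clearly $|u|\le C_\varepsilon N$. As $G_0=0$, the proof of Theorem 7 uses nothing more, except to bound $v$. ∎

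*Remark 9.* Consider $\dot x=Ax+Bu(r_1(t))$, with $A+BK_1$ Hurwitz. The usual constant-delay predictor is

$$\bar u(t)=K_1\Big(e^{AD_1}x(t)+\int_{t-D_1}^te^{A(t-\tau)}B\bar u(\tau)\,d\tau\Big).$$

To put it in the form (11), set $\dot\xi=-\xi+\bar u$, substitute $\bar u=\dot\xi+\xi$ in the integral, and integrate by parts. By Proposition 8, its modulated version is globally exponentially stabilizing for every such gain $K_1$ and every flow law satisfying Assumption 1.

## 4. RECEDING HORIZON CONTROL

In this section, $f$ is globally Lipschitz but need not be affine. Let $\ell$ be a positive definite quadratic form and let

$$J_T(z_0,v)=\int_0^T\ell(x(t),u(t),v(t))\,dt,$$

evaluated along (2) with $d=0$. This covers the quadratic regulation case of the problem of Clerget et al. (2018), with several pipes and state delays allowed. There is no terminal cost or constraint.

Suppose that to each state $z_0$ we can associate a control $\mathcal V(z_0)$ such that

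$$J_\infty(z_0,\mathcal V(z_0))\le\gamma\|z_0\|^2. \tag{15}$$

Under the hypotheses of Theorem 7(i), simulating the modulated loop provides such a $\mathcal V$.

*Definition 10.* Fix $0<\delta<T$. At time $k\delta$, let $z^k$ be the measured state. Its input history is exact, while its $x$ history may carry a continuous error. A receding horizon scheme is *admissible* if it proceeds as follows.

- It selects any $v^k\in L^2(0,T)$ whose cost $J_T(z^k,v^k)$ is at most that of $\mathcal V(z^k)$ and, if $k\ge1$, at most that of the warm start $\tilde v^k$.
- It applies $v^k$ for a time $\delta$.
- With $\hat z$ the trajectory predicted from $(z^k,v^k)$, it takes $\tau_k\in[\delta,T]$ minimizing $\|\hat z_\tau\|$. The next warm start $\tilde v^{k+1}$ is the part of $v^k$ on $[\delta,\tau_k]$, followed by $\mathcal V(\hat z_{\tau_k})$.

Any global minimizer is an admissible choice. So is any iterate of a descent method started from the better of the two candidates. The proof below adapts the long-horizon argument of Grimm et al. (2005) and the warm-start principle of Scokaert et al. (1999). The ingredient that was missing for hydraulic delays is the global bound (15).

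*Theorem 11.* Let Assumption 1 and (15) hold, with $f$ globally Lipschitz. For every $\delta>0$ and every large enough $T$, there are $C,\alpha>0$ such that every admissible scheme satisfies

$$\|z_t\|\le C\big(e^{-\alpha t}\|z_0\|+\zeta\big) \tag{16}$$

for all $z_0$ and $t\ge0$. Here $\zeta$ bounds $\|d\|_\infty$ and the measurement errors.

**Proof.** Let $W(z_t)=c_0^{-1}\max_{-h\le\theta\le0}e^\theta|z(t+\theta)|^2$. Along predicted trajectories, $|\dot x|\le C\|z_t\|$. For $c_0$ large enough, Young's inequality gives

$$\frac{d}{dt}|z|^2+|z|^2\le c_0\big(\tfrac12W(z_t)+\ell\big).$$

Multiply by $e^t$, integrate, and take the maximum over the history window. This gives $e^tW(z_t)\le W(z_0)+\int_0^te^\tau(\frac12W(z_\tau)+\ell)\,d\tau$. By Gronwall's lemma,

$$W(z_t)\le e^{-t/2}W(z_0)+\int_0^te^{-(t-\tau)/2}\,\ell\,d\tau. \tag{17}$$

Put $\gamma_1=\gamma c_0e^h$, so that $\gamma\|\cdot\|^2\le\gamma_1W$. Let $\Lambda_k=J_T(z^k,v^k)+W(z^k)$. Comparison with $\mathcal V(z^k)$ gives $\Lambda_k\le(1+\gamma_1)W(z^k)$.

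By (17), $W(\hat z_t)\le\Lambda_k$ on $[0,T]$ and $\int_0^TW(\hat z_t)\,dt\le2\Lambda_k$. Hence $\gamma\|\hat z_{\tau_k}\|^2\le2\gamma_1\Lambda_k/(T-\delta)$. It follows that

$$J_T(\hat z_\delta,\tilde v^{k+1})\le J_T(z^k,v^k)-\int_0^\delta\ell\,dt+\frac{2\gamma_1\Lambda_k}{T-\delta}.$$

Adding (17) at $t=\delta$, we obtain

$$J_T(\hat z_\delta,\tilde v^{k+1})+W(\hat z_\delta)\le\vartheta^2\Lambda_k,\qquad \vartheta^2=1-\frac{1-e^{-\delta/2}}{1+\gamma_1}+\frac{2\gamma_1}{T-\delta}.$$

For large $T$, we have $\vartheta<1$.

The states $z^{k+1}$ and $\hat z_\delta$ have the same input history. Since the delays do not depend on $x$, their $x$ histories differ by at most $C\zeta$. For the same reason, when the input history and $v$ are fixed, $(J_T+W)^{1/2}$ is Lipschitz in the $x$ history, with a constant independent of both. Comparison with the warm start therefore gives

$$\Lambda_{k+1}^{1/2}\le\vartheta\,\Lambda_k^{1/2}+C\zeta .$$

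Between sampling times, the true state is within $C\zeta$ of $\hat z_t$, and $W(\hat z_t)\le\Lambda_k$. This proves (16). ∎

*Remark 12.* Suppose that (15) holds only on each ball, with $\gamma$ depending on the radius. For $\zeta=0$, the conclusion then holds on each ball of initial states, with $T$ depending on the ball. Indeed, $\Lambda_0\le\bar\Lambda$ for some $\bar\Lambda$ independent of $T$. While $\Lambda_k\le\bar\Lambda$, all predicted states lie in $\{W\le\bar\Lambda\}$. The proof applies by induction, with the value of $\gamma$ for that set.

We can now settle the linear case

$$\dot x(t)=\sum_{i=0}^q\big(A_ix(r_i(t))+B_iu(r_i(t))\big)+d(t). \tag{18}$$

We use a theorem of Pandolfi (1975), see also Olbrot (1978). Consider $\dot w=\sum_i\mathcal A_iw(t-D_i)+\mathcal Bv$. If $[sI-\sum_i\mathcal A_ie^{-sD_i},\ \mathcal B]$ has full row rank for $\operatorname{Re}s\ge0$, then some bounded linear feedback $v=\Gamma(w_t)$ makes this system exponentially stable on the space of continuous histories.

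*Theorem 13.* Under Assumptions 1 and 2, the following are equivalent for (18).

(a) For every $s\in\mathbb C$ with $\operatorname{Re}s\ge0$,

$$\operatorname{rank}\Big[\,sI-\sum_{i=0}^qA_ie^{-sD_i},\ \ \sum_{i=0}^qB_ie^{-sD_i}\Big]=n. \tag{19}$$

(b) For $d=0$, there are $C,\alpha>0$ such that every small enough $z_0$ admits a continuous input with $|z(t)|\le Ce^{-\alpha t}\|z_0\|$.

(c) Some linear controller (11), with the start-up and a modulator, achieves the global estimate (12) for some $\lambda'>0$.

(d) There is a $\mathcal V$ satisfying (15), and for every $\delta$ and large enough $T$, all admissible schemes achieve the global estimate (16).

**Proof.** Assume (a). Add the integrator $\dot\xi=v$, $\bar u=\xi$ to the fixed-delay model. The matrix in Pandolfi's theorem is

$$\begin{bmatrix}sI-\sum A_ie^{-sD_i}&-\sum B_ie^{-sD_i}&0\\0&sI&I\end{bmatrix},$$

which has full row rank by (19). The resulting controller stabilizes uniformly in the sense of Definition 5, because the initial input history enters the equation only up to time $h$. Theorem 7(i) gives (c). Theorem 11 shows that (c) implies (d), and (d) clearly implies (b).

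Assume (b). Let $\operatorname{Re}s\ge0$ and let a complex row vector $\pi$ annihilate the matrix in (19). Take $z_0=(\rho\psi,0)$, with $\psi$ continuous and $\rho\downarrow0$. Then $|z(t)|=O(\rho e^{-\alpha t})$ and $r_i(0)=-D_i$. Moreover, $\sigma_i'-1$ and $\sigma_i(t)-t-D_i$ are $O(\rho)$, uniformly in $t$. A change of variable gives

$$\int_0^\infty e^{-st}z(r_i(t))\,dt=\int_{-D_i}^\infty e^{-s(\tau+D_i)}z(\tau)\,d\tau+O(\rho^2).$$

Take the Laplace transform of (18) and multiply by $\pi$. The transforms of $x$ and $u$ cancel, leaving

$$\rho\,\pi\Big(\psi(0)+\sum_iA_i\int_{-D_i}^0e^{-s(\tau+D_i)}\psi(\tau)\,d\tau\Big)=O(\rho^2).$$

The coefficient of $\rho$ thus vanishes for every $\psi$. Concentrating $\psi$ near $0$, with $\psi(0)\in\mathbb R^n$ arbitrary, gives $\pi=0$. This proves (a). ∎

## 5. EXACT COMPENSATION OF INPUT DELAYS

We now drop Assumption 2 and the affine structure. Let $q=p$, with each input component carried by its own pipe:

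$$\dot x=g(x,y),\qquad y_i(t)=u_i(r_i(t)). \tag{20}$$

Each flow rate may depend on all the inputs. Equal flow laws describe a single pipe carrying a vector input. Inverting a hydraulic delay for motion planning goes back to Petit et al. (1998). We need a version for coupled pipes.

*Lemma 14.* Under Assumption 1, let $y:\mathbb R\to\mathbb R^p$ be bounded, continuous and zero on $(-\infty,t_1+h]$. There is a continuous input $u$, zero on $(-\infty,t_1]$, whose exit times satisfy $u_i=y_i\circ\sigma_i$. Its outlet signal is therefore $y$.

**Proof.** Let $\kappa_y$ be the maximum of the $\phi_i/\phi_{\min}$ on the box $\prod_j[-\|y_j\|_\infty,\|y_j\|_\infty]$. Consider the maps $\sigma:\mathbb R\to\mathbb R^p$ whose components are $\kappa_y$-Lipschitz and satisfy $t\le\sigma_i(t)\le t+h$. They form a convex set that is compact for locally uniform convergence.

Send such a $\sigma$ to the exit times of the input $(y_i\circ\sigma_i)_i$. By (1), this maps the set into itself. The map is continuous, since $y$ and the $\phi_i$ are continuous and $\phi_i\ge\phi_{\min}$. The Schauder–Tychonoff theorem gives a fixed point. The corresponding input vanishes up to $t_1$, because $\sigma_i(t)\le t+h$. ∎

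*Theorem 15.* Let Assumption 1 hold and let $\dot x=g(x,y)$ be forward complete for locally bounded measurable $y$. Suppose that a locally Lipschitz $K_0$, with $K_0(0)=0$, makes $\dot x=g(x,K_0(x))$ globally asymptotically stable. Then there is $\beta\in\mathcal{KL}$ such that every $z_0$ admits an input for (20) with

$$\|z_t\|\le\beta(\|z_0\|,t)\quad(t\ge0),\qquad y(t)=K_0(x(t))\quad(t\ge2h+2).$$

Furthermore:

(i) If $u(0)$ and the values of $K_0$ lie in a product of intervals, so does $u(t)$ for $t\ge0$.

(ii) Recomputing this input at suitable state-dependent times gives a globally asymptotically stabilizing sampled feedback.

(iii) Suppose that $g$ and $K_0$ are globally Lipschitz and the delay-free loop is globally exponentially stable. Then $\beta(\rho,t)=C\rho e^{-\alpha t}$ can be used, and (15) holds on every ball. Under Assumption 2, it holds globally.

**Proof.** Bring $u$ linearly to zero on $[0,1]$ and keep it there until $t_1=1+h$. For $t\ge t_1$, the outlet depends only on the values of $u$ after time $1$. By Lemma 14, any bounded continuous outlet signal on $[t_1,\infty)$ that vanishes up to $t_2=t_1+h$ can be produced exactly. The point $x(t_2)$ is the same for all these signals, so it can be computed from $z_0$ before one is chosen.

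For a forward complete system, the states reachable in bounded time from a bounded set, with inputs in a compact set, form a bounded set (Lin et al. (1996), Proposition 5.1). With Gronwall's lemma, this gives $|x|\le C(\|z_0\|)\|z_0\|$ on $[0,t_2]$, for a nondecreasing function $C$.

From $x(t_2)$, solve the delay-free equation with

$$y(t)=\min\{1,(t-t_2)/\eta\}\,K_0(x(t)).$$

On any ball, $|g(x,\theta K_0(x))|\le C'|x|$ for $\theta\in[0,1]$. We can therefore choose $\eta\in(0,1]$ so that $|x|$ at most doubles during the ramp. Afterwards, $x$ follows the delay-free closed loop. The signal $y$ is bounded and Lipschitz, and Lemma 14 produces it.

For $t\ge t_1$, $u_i(t)$ is a value taken by $y_i$ on $[t,t+h]$. With the bounds on $x$, this gives the $\mathcal{KL}$ estimate. It also gives (i), since the product of intervals contains $K_0(0)=0$.

For (ii), when the measured state has norm $\rho$, apply its input for the least time $T(\rho)\ge1$ such that $\beta(\rho,T(\rho))\le\rho/2$, and then measure again. The sampled norms at least halve at each step, and $\beta(\rho,0)$ bounds the state in between. Since $T$ is bounded on compact subsets of $(0,\infty)$, convergence is uniform on bounded sets.

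For (iii), take $\eta=1$. The bounds on $x$, $u$ and, after $t_1$, on $\dot y$ are then linear in $\|z_0\|$ and decay exponentially. We have $|v|=|u(0)|$ on $[0,1]$, $v=0$ on $[1,t_1]$, and $|v_i(t)|\le\kappa_y|\dot y_i(\sigma_i(t))|$ almost everywhere afterwards. Finally, $\kappa_y$ is bounded on bounded sets of initial states, and $\kappa_y\le\kappa$ under Assumption 2. ∎

## 6. EXAMPLES

*The benchmark.* Bresch-Pietri et al. (2014) and Clerget et al. (2018) consider

$$\ddot x-\dot x+x=u(r_1(t)).$$

Shift the set point to the origin. The delay-free plant is controllable. By Remark 9, a modulated constant-delay predictor is globally exponentially stabilizing for every flow law satisfying Assumption 1. For bounded flow laws, receding horizon control with the cost of Clerget et al. (2018) is globally exponentially stabilizing for all long enough horizons. For unbounded flow laws, Theorem 15(iii) and Remark 12 give this on any prescribed ball.

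*The role of the escorts.* Consider

$$\dot x=x+u(t)-2u(r_1(t)),$$

with a flow law such that $\phi_1(0)=1$ and $\phi_1(u)=1/\ln2$ for $|u|\ge1$. With a constant delay $D$, the gain of the input on the unstable mode is $1-2e^{-D}$. It vanishes at $D=\ln2$, so the model frozen at any input with $|u|\ge1$ is not stabilizable.

Plain pulses do not reproduce the nominal model either. By (1), the gain of an unescorted pulse with a fixed integral tends to $1-2/(e\ln2)<0$ as its width shrinks. The nominal gain is $1-2/e>0$, so such a pulse pushes in the wrong direction. Nevertheless, (19) holds, and Theorem 13 gives global exponential stabilization.

*Assumption 2 cannot be removed.* Consider the recycle loop

$$\dot x_1=x_1+x_2(t)-x_2(r_1(t)),\qquad \dot x_2=u,\qquad \phi_1(u)=\sqrt{1+u^2}.$$

The matrix in (19) has rows $(s-1,\ e^{-s}-1,\ 0)$ and $(0,\ s,\ 1)$, so it has rank $2$ for every $s$. Take a zero initial history for $x_2$. For every input and every $t\ge0$,

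$$|x_2(t)-x_2(r_1(t))|\le\int_{r_1(t)}^t|u|\,d\tau\le\int_{r_1(t)}^t\phi_1(u)\,d\tau=1 .$$

Thus $\dot x_1\ge x_1-1$, and $x_1$ diverges whenever $x_1(0)>1$. Theorems 7 and 13 therefore fail without Assumption 2, even for a smooth, globally Lipschitz flow law. The same example shows that the condition $G_0=0$ cannot be removed from Proposition 8.

## 7. CONCLUSION

For semilinear plants with flow rates bounded above and away from zero, a uniformly stabilizing fixed-delay design yields global exponential stabilization under hydraulic input and state delays. This can be achieved by an explicit modulated feedback or by receding horizon control with incomplete optimization. For linear plants, local and global exponential stabilizability are equivalent, and both are decided by a rank test at the equilibrium flow rates. For pure input delays, forward completeness and a delay-free stabilizing feedback suffice, with no upper bound on the flow rates.

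All the designs use exact knowledge of the flow laws, and no attempt was made to optimize the constants. The modulator requires large, fast inputs, and only Theorem 15 respects amplitude constraints. Describing the states that can be stabilized in a recycle network under such constraints remains open.
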